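# When Unlabeled Data Hurt: The Limit of Distributed Semi-Supervised Debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-round debiasing multiplies a pooled gradient by an estimated precision matrix and then thresholds. Unlabeled covariates improve this matrix and speed up the iteration. We ask what they do to its limit. When the support is selected correctly, the limit is an instrumental-variable estimator, and a better precision estimate gives weaker instruments. We derive a second-order formula showing that the variance of the limit increases with the amount of unlabeled data. For Gaussian designs with $N$ labels, we show that the squared prediction error of the limit is asymptotically $\sigma^2d/(N-d)$, where $d$ is an explicit effective dimension that can far exceed the sparsity. This error blows up at $d=N$. For $M$-estimation we obtain a scalar recursion for the error in each round. Its critical value of $d/N$ is $1$ for least squares and $2/\pi$ for median regression. On some designs the supervised algorithm converges to the pooled oracle estimator, while enough unlabeled data make the same algorithm diverge.

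*Keywords*: Distributed learning; semi-supervised learning; hard thresholding; weak instruments; phase transition

## 1 Introduction

Large data sets are often spread over many machines, and their covariates are often cheaper than their labels. For sparse regression, one-shot methods average local debiased estimators (Lee et al., 2017; Battey et al., 2018). Multi-round methods repeat an approximate Newton step (Wang et al., 2017; Jordan et al., 2019).

Tu, Liu, Mao and Xu (2023), henceforth TLMX, bring unlabeled data into this setting. Their distributed semi-supervised debiased (DISSD) estimator iterates

$$
\bar\beta^{(t+1)}=\hat\beta^{(t)}+M\,g(\hat\beta^{(t)}),\qquad
\hat\beta_l^{(t+1)}=\bar\beta_l^{(t+1)}\,\mathbb I\{|\bar\beta_l^{(t+1)}|\ge\tau\}. \tag{1}
$$

Here $g$ is a normalized negative gradient of the pooled loss. The matrix $M=\hat\Omega$ estimates the precision matrix $\Omega=\Sigma^{-1}$ from all covariates on the master machine. TLMX prove that more unlabeled data give faster contraction. In their experiments, however, more unlabeled data sometimes increased the error after several rounds. They suspected a higher-order bias and left the effect unexplained.

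In this paper we ask whether $\Omega$ is the right matrix to aim for. In an ordinary preconditioned method, the matrix affects only the speed. In (1), thresholding follows the multiplication, so the matrix also determines the limit. We find that speed is paid for with variance, and that this cost can be unbounded.

For a single debiasing step, the trade-off between bias and variance along a penalty path is known (Zhang and Zhang, 2014; Javanmard and Montanari, 2014; van de Geer, 2019). Gains and losses from unlabeled data or population preconditioners have also been studied for dense estimators (Amari et al., 2020; Yuval and Rosset, 2020; Dang et al., 2026). These works do not treat the limit of (1), which in general does not minimize the empirical loss on its support.

Our contribution has three parts.

- Under the design conditions of TLMX, we compute the variance of the limit to second order. At this order, more unlabeled data never reduce it and typically increase it. We also show that a fixed matrix with fast contraction cannot give oracle efficiency when the relevant and irrelevant covariates are correlated.
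- For Gaussian designs and general $M$, we find the exact error of the fixed point and a sharp phase transition.
- For least squares, Huber and median regression, we follow the thresholded algorithm through a growing number of rounds, without resampling, and locate the point at which it diverges.

**Table 1.** Least-squares limits with the true support $S$. Variances are for $l\in S$, in units of $\sigma^2/N$.

| Matrix in (1) | Variance | Effective dimension |
|---|---|---|
| Diagonal (pooled least squares on $S$) | $(\Sigma_{SS}^{-1})_{ll}$ | $s$ |
| $\hat\Omega$, with penalty $\lambda\asymp\sqrt{\log p/n^*}$ | $\Omega_{ll}-2\lambda\lvert\Omega_{l,S^c}\rvert_1+o_P(\lambda)$ | $d(\hat\Omega)$, defined in (6) |
| $\Omega$ (unlimited unlabeled data) | $\Omega_{ll}$ | $\operatorname{tr}(\Sigma_{SS}\Omega_{SS})$ |

### 1.1 Paper Organization and Notations

Sections 2, 3 and 4 treat linear regression, $M$-estimation and logistic regression. Section 5 gives a design on which unlabeled data cause divergence, and Section 6 concludes. Proofs are in the Appendix.

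There are $m$ machines with $n$ labeled pairs each, and the master holds $n^*\ge n$ covariate vectors in total. The gradient uses $N$ labeled pairs, with design matrix $\mathbf X\in\mathbb R^{N\times p}$. We write $\hat\Sigma=\mathbf X^\top\mathbf X/N$, and $\hat\Sigma_*$ for the master's sample covariance. The coefficient vector $\beta^*$ has support $S$ of size $s$.

The rows of $M$ are $w_l^\top$, and the columns of $\Omega$ are $\omega_l$. For a matrix, $|\cdot|_\infty$ is the largest absolute entry, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. We put $|v|_\Sigma^2=v^\top\Sigma v$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one.

## 2 The Limit of DISSD for Sparse Linear Regression

Let $Y=X^\top\beta^*+\epsilon$, with $\epsilon\sim N(0,\sigma^2)$ independent of the covariates, and let $g(\beta)=\mathbf X^\top(\mathbf Y-\mathbf X\beta)/N$. A fixed point of (1) with support $S$ satisfies

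$$
\mathbf Z^\top(\mathbf Y-\mathbf X_S\beta_S)=0,\qquad \mathbf Z=\mathbf XM_{S\cdot}^\top. \tag{2}
$$

This is an instrumental-variable equation. Denote its solution, extended by zeros, by $\tilde\beta(M)$, and put $\bar\beta(M)=\tilde\beta(M)+Mg(\tilde\beta(M))$. The two vectors agree on $S$.

A diagonal $M$ uses $\mathbf X_S$ as its own instrument. The choice $M=\Omega$ uses only the part of $\mathbf X_S$ that the other covariates cannot predict.

### 2.1 Theoretical Results for the Estimated Precision Matrix

TLMX take the rows of $\hat\Omega$ from the SCIO method of Liu and Luo (2015):

$$
\hat\omega_l\in\arg\min_{\omega}\Big\{\tfrac12\omega^\top\hat\Sigma_*\omega-e_l^\top\omega+\lambda|\omega|_1\Big\},\qquad \lambda=C_\lambda\sqrt{\log p/n^*}. \tag{3}
$$

**Condition 1.** The vector $X$ is centered, $v^\top X$ has sub-Gaussian norm at most $C$ for every unit vector $v$, and $\max_l|\omega_l|_1\le C$.

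**Condition 2.** We have $p\to\infty$, $n^*\le N$, $s\lambda\to0$, and $e_\Omega:=\max_l|\hat\omega_l-\omega_l|_1=o_P(1)$.

**Condition 3.** We have $\min_{l\in S}|\beta_l^*|\ge2\tau$. For a sufficiently large constant $C_\tau$, w.h.p.

$$
\tau\ge C_\tau\big(\sigma\sqrt{\log p/N}+\lambda|\hat\beta^{(0)}-\beta^*|_1\big).
$$

The requirements on $s\lambda$ and $e_\Omega$ follow from the assumptions of TLMX and their Lemma 2. Condition 3 makes selection exact, so the effect below cannot be blamed on a poor threshold.

When $M$ depends only on the covariates, define

$$
v_l(M)=N\sigma^{-2}\operatorname{Var}\{\bar\beta_l(M)\mid\text{covariates}\}.
$$

**Theorem 1.** Under Conditions 1–3, w.h.p. every iterate with $t\ge1$ has support $S$, and $(\hat\beta^{(t)},\bar\beta^{(t)})\to(\tilde\beta(\hat\Omega),\bar\beta(\hat\Omega))$ as $t\to\infty$. Given the covariates, $\bar\beta(\hat\Omega)$ is Gaussian with mean $\beta^*$. For each $l\le p$,

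$$
v_l(\hat\Omega)=\Omega_{ll}-2\lambda|\Omega_{l,S^c}|_1+o_P(\lambda). \tag{4}
$$

Moreover,

$$
\frac N{\sigma^2}\,\mathbb E\big\{|\tilde\beta(\hat\Omega)-\beta^*|_2^2\mid\text{covariates}\big\}
=\operatorname{tr}\Omega_{SS}-2\lambda\sum_{l\in S}|\Omega_{l,S^c}|_1+o_P(s\lambda). \tag{5}
$$

The leading term in (4) agrees with the normal limit of TLMX. The correction is never positive, and it shrinks as $n^*$ grows. Since $\bar\beta(\hat\Omega)$ is exactly unbiased, the harm comes from variance. For $l\notin S$ the correction is always nonzero, because it includes the diagonal entry $\Omega_{ll}$.

**Corollary 1.** Consider two runs on the same labeled data, with the same $C_\lambda$ and with $n_1^*\le(1-c)n_2^*$. Suppose both satisfy Conditions 1–3, and $\sum_{l\in S}|\Omega_{l,S^c}|_1\ge cs$. Then w.h.p. the risk (5) is strictly larger for the run with more unlabeled data.

Replacing SCIO by another estimator does not remove the trade-off. Put $\kappa=|I-M\hat\Sigma|_\infty$. This is the norm, from $\ell_1$ to $\ell_\infty$, of the map that carries the error into the next round.

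**Proposition 1.** Under Condition 1, simultaneously for all $M$ with $s\kappa\le1/2$,

$$
v_l(M)\ge\Omega_{ll}-\frac{2\kappa}{1-s\kappa}|\Omega_{l,S^c}|_1-O_P(N^{-1/2}).
$$

Thus $s\kappa\to0$ forces a variance of at least $\Omega_{ll}-o_P(1)$. For $l\in S$, the oracle variance $(\Sigma_{SS}^{-1})_{ll}$ is smaller than $\Omega_{ll}$ by $\Omega_{lS^c}(\Omega_{S^cS^c})^{-1}\Omega_{S^cl}$.

### 2.2 Exact Risk and a Phase Transition

We now drop the bounds on $\Omega$.

**Condition 4.** We have $X\sim N(0,\Sigma)$ with $\Sigma\succ0$. The matrix $M$ is nonrandom, and $B=(M\Sigma)_{SS}$ is invertible.

To apply this to $\hat\Omega$, leave the master's labels out of the gradient, so that $N=(m-1)n$, and condition on the master's data. Define

$$
K=\Sigma_{SS}^{1/2}B^{-1}(M\Sigma M^\top)_{SS}B^{-\top}\Sigma_{SS}^{1/2},\qquad d=d(M)=\operatorname{tr}K. \tag{6}
$$

The eigenvalues of $K$ are the inverse squared canonical correlations between the instruments and $X_S$. Hence $K\succeq I$ and $d\ge s$. A diagonal $M$ gives $d=s$. The exact precision matrix gives $d=\operatorname{tr}(\Sigma_{SS}\Omega_{SS})$, which exceeds $s$ unless $\Sigma_{SS^c}=0$.

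**Theorem 2.** Assume Condition 4, $s\to\infty$ and $s\le(1-c)N$.

(i) If $d\le(1-c)N$ and $\|K\|=o(d)$, then

$$
|\tilde\beta(M)-\beta^*|_\Sigma^2=\sigma^2\frac{d}{N-d}\,\{1+o_P(1)\}.
$$

(ii) If $d/N\to\gamma\in[1,\infty)$ and $\|K\|=o(d/\sqrt s)$, then $|\tilde\beta(M)-\beta^*|_\Sigma/\sigma\to\infty$ in probability.

The fixed point therefore behaves like least squares with $d$ parameters, although it has only $s$. Beyond $d=N$, no threshold or step size yields a fixed point with the true support and bounded error, because (2) involves neither.

**Example 1.** In the simulations of TLMX, $\Omega$ has $5\times5$ blocks $(I+\mathbf 1\mathbf 1^\top)/2$. If the nonzero coefficients lie in distinct blocks and $M=\Omega$, then $K=(5/3)I$. The error is asymptotically $5s\sigma^2/(3N-5s)$. It blows up at $s=3N/5$, where least squares on $S$ still has bounded error.

**Remark 1.** Classical results on exact and weak-instrument distributions keep the number of regressors fixed (Phillips, 1980; Bekker, 1994; Staiger and Stock, 1997). When $d=s$, part (i) is the familiar least-squares formula. When $K$ is a multiple of $I$, the point $d=N$ matches the transition that Akemann et al. (2021) found in the spectrum of complex non-Hermitian Wishart matrices. We know of no earlier risk formula for general $K$.

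## 3 The Dynamics of DISSD for Sparse $M$-Estimation

For a loss $f$, the algorithm uses $g(\beta)=\mathbf X^\top f'(\mathbf Y-\mathbf X\beta)/(N\hat H)$, where the scalar $\hat H$ is computed from the current residuals. We consider the three choices of TLMX.

- *Least squares:* $f'(y)=y$ and $\hat H=1$.
- *Huber:* $f'(y)=\max\{-k_0,\min(y,k_0)\}$, and $\hat H$ is the fraction of residuals in $[-k_0,k_0]$.
- *Median:* $f'(y)=\operatorname{sign}(y)/2$, and $\hat H$ is a kernel estimate of the residual density at zero. The kernel is Lipschitz, is supported on $[-1,1]$ and integrates to one. The bandwidth satisfies $h\to0$ and $Nh^2/s\to\infty$.

### 3.1 The Variance Map

Let $\epsilon$ be independent of $X$, with a fixed symmetric, unimodal, Lipschitz density. For least squares, assume also that it has finite variance $\sigma^2$. Let $\zeta\sim N(0,1)$ be independent of $\epsilon$.

In the three cases, define $\mu(r)$ as $1$, as $\mathbb P(|\epsilon+r\zeta|\le k_0)$, and as the density of $\epsilon+r\zeta$ at zero, respectively. Put

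$$
\nu(r)=\mathbb E f'(\epsilon+r\zeta)^2,\qquad \mathcal V(r)=\nu(r)/\mu(r)^2.
$$

Gaussian integration by parts gives $\mathbb E\{\zeta f'(\epsilon+r\zeta)\}=r\mu(r)$. So $\hat H$ estimates exactly the factor that normalizes the mean gradient, even far from $\beta^*$. The same kind of identity underlies the Newton–Stein method (Erdogdu, 2016).

### 3.2 Theoretical Results for $M$-Estimation

**Condition 5.**

(a) We have $s/\log p\to\infty$, $s/N\to0$ and $d/N\to\gamma\in(0,\infty)$. The eigenvalues of $\Sigma_{SS}$ lie in $[c,C]$.

(b) We have $s|I-M\Sigma|_\infty\to0$ and $\|K\|+\max_lw_l^\top\Sigma w_l\le CN/s$.

(c) The threshold $\tau>0$ is fixed, $\min_{l\in S}|\beta_l^*|\ge2\tau$, and $\hat\beta^{(0)}$ is nonrandom with support in $S$.

Part (b) says that $M$ is a good approximate inverse of $\Sigma$ and that the noise is spread over the coordinates. Write $r_t=|\hat\beta^{(t)}-\beta^*|_\Sigma$.

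**Theorem 3.** Assume Conditions 4 and 5. Fix $R,\varepsilon>0$ and let $T=o(s)$. Then w.h.p., for every $t<T$ such that $r_0,\dots,r_t\le R$,

$$
\operatorname{supp}\hat\beta^{(t+1)}=S\qquad\text{and}\qquad |r_{t+1}^2-\gamma\mathcal V(r_t)|\le\varepsilon.
$$

**Corollary 2.** Suppose in addition that $r_0\to0$. Let $\rho_0=0$ and $\rho_{t+1}^2=\gamma\mathcal V(\rho_t)$, and define

$$
\gamma_c=\sup_{r>0}\frac{r^2}{\mathcal V(r)}=\sup_{r>0}\operatorname{corr}^2\{\zeta,f'(\epsilon+r\zeta)\}.
$$

For each $t$, we have $r_t\to\rho_t$ in probability. If $\gamma<\gamma_c$, then $\rho_t$ increases to the smallest root of $\rho^2=\gamma\mathcal V(\rho)$. If $\gamma>\gamma_c$, then $\rho_t$ diverges at least geometrically. The critical value is $1$ for least squares and $2/\pi$ for median regression. For Huber regression it lies in $[2/\pi,1]$.

For least squares, the limit $\sigma^2\gamma/(1-\gamma)$ agrees with Theorem 2. For median regression, the critical value does not depend on the noise law.

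**Remark 2.** Exact risk equations for ordinary $M$-estimators are due to El Karoui et al. (2013) and Donoho and Montanari (2016). Chandrasekher et al. (2023) derive deterministic recursions for iterative algorithms with fresh samples in each round. Our proof uses the conditioning idea of Bolthausen (2014) and Bayati and Montanari (2011). The instrument noise is multiplied from one side only, and this lets us reuse the data for $o(s)$ rounds.

## 4 The Limit of DISSD for Logistic Regression

For logistic regression, TLMX use the weighted score

$$
g(\beta)=\frac1N\sum_i X_i\frac{Y_i-\pi_i}{\pi_i(1-\pi_i)},\qquad \pi_i=(1+e^{-X_i^\top\beta})^{-1}.
$$

The effect in Theorem 1 extends to this score and to the Huber score, when the number of machines grows first. Let $v_l^0(M)$ be the quantity $v_l(M)$ computed with $\Sigma$ in place of $\hat\Sigma$.

**Proposition 2.** Assume Condition 4, fix $p$, and let $N\to\infty$. For any consistent sequence of fixed points with support $S$, the debiased vector satisfies

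$$
\sqrt N(\bar\beta_l-\beta_l^*)\xrightarrow{d}N\big(0,\;a\,v_l^0(M)+b\,\beta_l^{*2}\big).
$$

For logistic regression, $b=2\exp(|\beta^*|_\Sigma^2/2)$ and $a=2+b$. For Huber regression, $b=0$ and $a=\mathcal V(0)$. Under Conditions 1 and 2, with $N=\infty$, the quantity $v_l^0(\hat\Omega)$ has the expansion (4).

## 5 An Example and the Reported Simulations

Take $p=n^2$, $s=\lfloor n^{1/4}\rfloor$, $m\ge2$ and $N=(m-1)n$. Let the design and noise be Gaussian, and let $\Omega$ have $n\times n$ blocks

$$
I+\alpha\mathbf 1\mathbf 1^\top,\qquad \alpha=\gamma N/s.
$$

Within each block the covariates nearly sum to zero, as centered compositional data do. All pairwise correlations are $O(1/n)$.

Put coefficients $\pm1$ in $s$ distinct blocks, and take $\tau=1/2$ and $C_\lambda$ large. To initialize, the master keeps the covariates whose sample covariance with $Y$ exceeds $1/2$ in absolute value and runs least squares on them.

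**Proposition 3.** For least-squares DISSD on this design, the following hold as $n\to\infty$.

(i) If $n^*=n$, then w.h.p. the iterates converge to pooled least squares on $S$, whose error tends to zero.

(ii) If $n^*$ grows sufficiently fast, then for each $t\ge1$ the iterate has support $S$ w.h.p., and $r_t^2\to\sigma^2(\gamma+\dots+\gamma^t)$ in probability.

For $\gamma\ge1$, unlabeled data thus turn an oracle procedure into a divergent one. This does not contradict TLMX, since the smallest eigenvalue of $\Sigma$ tends to zero.

In the experiments of TLMX, $S$ is a union of two blocks of Example 1. Formula (4) then gives no correction on $S$, and variance $1-6\lambda$ off $S$. This suggests no harm while selection is exact, and more false selections at a fixed threshold as $n^*$ grows.

Their five-round results show this pattern. For Huber regression with $m=100$, selection is nearly exact and the error falls with $n^*$. For logistic regression, the $F_1$-score falls with $n^*$ at every $m$. The comparison is only qualitative, because our theorems do not cover runs with false selections.

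## 6 Concluding Remarks and Future Study

In DISSD, one matrix controls both the speed and the estimating equation. Unlabeled data improve the speed and can weaken the equation.

The two roles can be separated once the support is found. Multiplying $g_S$ by $(\hat\Sigma_{*,SS})^{-1}$ is the usual approximate Newton step on $S$. It has $d=s$, and for Gaussian least squares it contracts at rate $O_P(\sqrt{s/n^*}+\sqrt{s/N})$. This suggests using $\hat\Omega$ for selection and confidence intervals, and the restricted matrix for the final point estimate.

We have not determined the exact error when false selections persist, nor the phase transition for the weighted logistic score.

## 7 Appendix

Section 7.1 collects the lemmas. Sections 7.2 and 7.3 prove the main results, and Section 7.4 verifies the example of Section 5.

### 7.1 Technical Lemmas

For least squares, put $D=I-M\hat\Sigma$, $g_0=g(\beta^*)$ and $\delta_t=\hat\beta^{(t)}-\beta^*$. Then

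$$
\bar\beta^{(t+1)}-\beta^*=D\delta_t+Mg_0. \tag{7}
$$

**Lemma 1.** Suppose $s\kappa\le1/2$, where $\kappa=|D|_\infty$. Define

$$
c_l^\top=D_{lS}(I-D_{SS})^{-1},\qquad u_l=w_l+M_{S\cdot}^\top c_l,\qquad q_l=e_l-\hat\Sigma u_l.
$$

(a) We have $\bar\beta_l(M)-\beta_l^*=u_l^\top g_0$ and $v_l(M)=u_l^\top\hat\Sigma u_l$. Also

$$
q_{l,S}=0,\qquad q_{l,S^c}^\top=D_{lS^c}+c_l^\top D_{SS^c},\qquad \max(|c_l|_\infty,|q_l|_\infty)\le\frac{\kappa}{1-s\kappa}.
$$

(b) Suppose $|Mg_0|_\infty+\kappa|\delta_0|_1\le\tau/4$ and $\min_{l\in S}|\beta_l^*|\ge2\tau$. Then all iterates with $t\ge1$ have support $S$, and they converge to $\tilde\beta(M)$.

*Proof.* (a) By (2), the error on $S$ is $(I-D_{SS})^{-1}(Mg_0)_S$. Substituting into (7) gives the first two identities.

Next, $q_l^\top=D_{l\cdot}-c_l^\top(I-D)_{S\cdot}$, which gives the two blocks of $q_l$. The identity $c_l^\top=D_{lS}+c_l^\top D_{SS}$ gives $|c_l|_\infty\le\kappa+s\kappa|c_l|_\infty$. The same right side bounds $|q_l|_\infty$.

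(b) We show by induction that $|\bar\beta^{(t)}-\beta^*|_\infty\le\tau/2$. For $t=1$ this follows from (7). If it holds at $t$, then the support is $S$ and $|\delta_t|_1\le s\tau/2$. The next error is therefore at most $\tau/4+s\kappa\tau/2\le\tau/2$. On $S$, the map (7) is a contraction in the sup norm. ∎

**Lemma 2** (Gordon, 1988; see also Thrampoulidis et al., 2015). Let $\Gamma\in\mathbb R^{j\times k}$, $y\in\mathbb R^j$ and $z\in\mathbb R^k$ have independent standard normal entries. For every compact set $\mathcal W$ of pairs $(v,x)\in\mathbb R^k\times\mathbb R^j$ with $|v|_2=1$,

$$
\mathbb P\Big(\min_{\mathcal W}|\Gamma v-x|_2<1\Big)\le2\,\mathbb P\Big(\min_{\mathcal W}\{|y-x|_2-z^\top v\}\le1\Big).
$$

This is the Gaussian min–max inequality applied to $\min_{\mathcal W}\max_{|u|_2=1}u^\top(\Gamma v-x)$. It requires no convexity.

**Lemma 3.** Let $\Gamma\in\mathbb R^{p\times N}$ be standard Gaussian and let $T\le N$. For $t<T$, let $\varphi_t$ be a function of $\Gamma\varphi_0,\dots,\Gamma\varphi_{t-1}$ and of variables independent of $\Gamma$. For a fixed matrix $L$ and $x\ge1$, with probability at least $1-2e^{-x^2}$,

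$$
\big|\,|L\Gamma\varphi_t|_2-\|L\|_F|\varphi_t|_2\,\big|\le C\|L\|(\sqrt T+x)|\varphi_t|_2\qquad\text{for all }t<T.
$$

*Proof.* Apply Gram–Schmidt to the $\varphi_t$, inserting a new orthogonal unit vector whenever a dependence occurs. Call the result $O=(o_0,\dots,o_{T-1})$.

Given the auxiliary variables and $\Gamma o_0,\dots,\Gamma o_{t-1}$, the vector $o_t$ is determined. Moreover, $\Gamma$ remains standard Gaussian on the orthogonal complement of $o_0,\dots,o_{t-1}$. By induction, $\Gamma O$ is standard Gaussian.

For a fixed unit vector $u$, the variable $|L\Gamma Ou|_2^2$ is a weighted chi-square with mean $\|L\|_F^2$. Bernstein's inequality and a $1/4$-net give, with the stated probability,

$$
\sup_{|u|_2=1}\big|\,|L\Gamma Ou|_2^2-\|L\|_F^2\big|\le C(\|L\|_F\,\eta+\eta^2),\qquad \eta=\|L\|(\sqrt T+x).
$$

Take square roots, and note that every $\varphi_t$ lies in the range of $O$. ∎

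**Lemma 4.** Let $\mathbf G\in\mathbb R^{N\times s}$ be standard Gaussian and independent of the noise vector $\boldsymbol\epsilon$, with $s=o(N)$. Put $\varphi(\theta)=f'(\boldsymbol\epsilon-\mathbf G\theta)$, and compute $\hat H(\theta)$ from the same residuals. For each loss in Section 3, uniformly over $|\theta|_2\le R$,

$$
\Big|\frac{\mathbf G^\top\varphi(\theta)}N+\mu(|\theta|_2)\theta\Big|_2
+\Big|\frac{|\varphi(\theta)|_2^2}N-\nu(|\theta|_2)\Big|
+|\hat H(\theta)-\mu(|\theta|_2)|=o_P(1).
$$

*Proof.* For least squares, use $\|\mathbf G^\top\mathbf G/N-I\|=o_P(1)$, $|\mathbf G^\top\boldsymbol\epsilon|_2/N=o_P(1)$ and $|\boldsymbol\epsilon|_2^2/N\to\sigma^2$.

For the other losses, consider the open and closed half-spaces determined by $\epsilon-x^\top\theta=a$. They have VC dimension $O(s)$, so their empirical probabilities have uniform error $O_P(\sqrt{s/N})$.

Up to a constant, a function of bounded variation is a signed mixture of threshold indicators. Apply this to $(f')^2$, to the indicator of $[-k_0,k_0]$, and to the scaled kernel. The kernel has variation $O(1/h)$ and bias $O(h)$. This handles the last two terms.

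For the first term, the mean of $\mathbf G^\top\varphi(\theta)/N$ is $-\mu(|\theta|_2)\theta$. Write $f'$ as a mixture of threshold indicators and symmetrize. There are at most $(eN/s)^{Cs}$ half-space patterns on the sample, and the unit sphere has a $1/2$-net of size $5^s$. Each resulting Rademacher sum is sub-Gaussian with parameter at most $\|\mathbf G\|$. The expected supremum is therefore $O(\sqrt{s\log(eN/s)/N})=o(1)$. ∎

### 7.2 Proofs of the Results in Section 2

**Proof of Proposition 1.** Put $\Delta_l=u_l-\omega_l$. Since $\hat\Sigma u_l=e_l-q_l$, expanding the square gives

$$
v_l(M)=\Omega_{ll}-2\omega_l^\top q_l+\Delta_l^\top\hat\Sigma\Delta_l+(\Omega_{ll}-\omega_l^\top\hat\Sigma\omega_l). \tag{8}
$$

The last term does not depend on $M$ and has expected absolute value at most $C/\sqrt N$. The third term is nonnegative. Lemma 1(a) bounds the second. ∎

**Proof of Theorem 1 and Corollary 1.** Bernstein's inequality and $n^*\le N$ give, w.h.p.,

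$$
|\hat\Sigma_*-\Sigma|_\infty+|\hat\Sigma-\Sigma|_\infty\le C\lambda,\qquad |g_0|_\infty\le C\sigma\sqrt{\log p/N}.
$$

Also $\max_l|\hat\omega_l|_1\le C$ w.h.p. The optimality condition for (3) gives

$$
D_{l\cdot}^\top=\lambda z_l+(\hat\Sigma_*-\hat\Sigma)\hat\omega_l,\qquad z_l\in\partial|\hat\omega_l|_1. \tag{9}
$$

Hence $\kappa\le C\lambda$. Lemma 1 now gives exact selection, convergence, and the conditional Gaussian law.

It remains to evaluate (8). We have $|\Delta_l|_1\le e_\Omega+Cs\lambda$ and

$$
|\hat\Sigma\Delta_l|_\infty\le|q_l|_\infty+|e_l-\hat\Sigma\omega_l|_\infty\le C\lambda.
$$

So $\Delta_l^\top\hat\Sigma\Delta_l=o_P(\lambda)$, uniformly in $l$.

Let a superscript $\circ$ indicate that the coordinates in $S$ are set to zero. By Lemma 1(a) and (9),

$$
\omega_l^\top q_l=\lambda z_l^\top\omega_l^\circ+\omega_l^{\circ\top}(\hat\Sigma_*-\hat\Sigma)\omega_l+O(\lambda e_\Omega+s\lambda^2).
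$$

Since $z_l^\top\hat\omega_l^\circ=|\hat\omega_l^\circ|_1$ and $|z_l|_\infty\le1$, the number $z_l^\top\omega_l^\circ$ is within $2e_\Omega$ of $|\Omega_{l,S^c}|_1$.

The second term on the right involves fixed vectors of bounded norm. Its expected absolute value is at most $C/\sqrt{n^*}$, which is $o(\lambda)$ because $p\to\infty$. The same bound holds for the last term of (8). This proves (4).

Every remainder is bounded either uniformly in $l$ or in expectation. Summing over $S$ and applying Markov's inequality proves (5). For the corollary, subtract two instances of (5) and use $\lambda_1-\lambda_2\asymp\lambda_1$. ∎

**Proof of Theorem 2.** By scaling, take $\sigma=1$.

*Step 1: reduction to a square Gaussian system.* Put

$$
\mathbf G=\mathbf X_S\Sigma_{SS}^{-1/2},\qquad \tilde{\mathbf Z}=\mathbf ZB^{-\top}\Sigma_{SS}^{1/2},\qquad \theta=\Sigma_{SS}^{1/2}(\tilde\beta-\beta^*)_S.
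$$

The rows of $\mathbf G$ and $\tilde{\mathbf Z}$ have covariances $I$ and $K$, and cross-covariance $I$. Thus $K\succeq I$, and we may write

$$
\tilde{\mathbf Z}=UK^{1/2},\qquad \mathbf G=UK^{-1/2}+U'(I-K^{-1})^{1/2},
$$

where $U$, $U'$ and $\boldsymbol\epsilon$ are independent and standard Gaussian. Equation (2) becomes $U^\top(\boldsymbol\epsilon-\mathbf G\theta)=0$.

Define

$$
J=(U^\top U)^{1/2},\qquad L=K^{1/2}J^{-1},\qquad F=(K-I)^{1/2}J^{-1}.
$$

Multiplying the equation by $J^{-1}$ and writing $\theta=Lw$ gives

$$
w+\Gamma_1Fw=\Gamma_0,\qquad \Gamma=(\Gamma_0,\Gamma_1)=J^{-1}U^\top(\boldsymbol\epsilon,U').
$$

Given $U$, the $s\times(s+1)$ matrix $\Gamma$ is standard Gaussian. The solution is almost surely unique, because $\det(I+\Gamma_1F)$ is a nonzero polynomial in $\Gamma_1$.

For a unit vector $u$, the variable $u^\top(U^\top U)^{-1}u$ is distributed as $1/\chi^2_{N-s+1}$. Also $\|J^{-1}\|^2\le C/N$ w.h.p. Diagonalizing $K$ and applying Markov's inequality, we obtain

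$$
\|L\|_F^2=\frac{d\{1+o_P(1)\}}{N-s},\qquad
\|F\|_F^2=\frac{(d-s)\{1+o_P(1)\}}{N-s},\qquad
\|F\|^2\le\|L\|^2\le\frac{C\|K\|}N. \tag{10}
$$

From now on we condition on $U$.

*Step 2: comparison.* Set $v_0=(1+|Fw|_2^2)^{-1/2}$, $x=v_0w$ and $v=(v_0,-Fx)$. Then

$$
v_0^2+|Fx|_2^2=1,\qquad x=\Gamma v,\qquad \theta=Lx/v_0, \tag{11}
$$

and $|x|_2\le\|\Gamma\|\le3\sqrt s$ w.h.p.

Call a pair $(v,x)$ *admissible* if $v=(v_0,-Fx)$ is a unit vector, $v_0\ge0$ and $|x|_2\le3\sqrt s$. By Lemma 2, the solution w.h.p. avoids a compact set of admissible pairs, provided that w.h.p. no pair in that set satisfies

$$
b:=|x-y|_2\le1+|z_0|+z^\top Fx. \tag{12}
$$

Here $y,z\in\mathbb R^s$ and $z_0\in\mathbb R$ are independent and standard Gaussian. The bounds in the next two steps hold uniformly over admissible pairs satisfying (12).

*Step 3: the case $d\le(1-c)N$.* From (12),

$$
b\le1+|z_0|+|z^\top Fy|+|F^\top z|_2\,b.
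$$

By (10), $z^\top Fy=O_P(1)$ and $|F^\top z|_2\le\sqrt{1-c}+o_P(1)$. Hence $b=O_P(1)$.

Since $\|L\|=o_P(\|L\|_F)$ and $\|L\|_F=O_P(1)$, Gaussian concentration yields

$$
|Lx|_2=\|L\|_F\{1+o_P(1)\},\qquad |Fx|_2=\|F\|_F+o_P(1).
$$

The admissible pairs violating either relation by at least a fixed amount form a compact set. By Step 2, both relations therefore hold for the solution. Equations (10) and (11) give

$$
|\theta|_2^2=\frac{\|L\|_F^2}{1-\|F\|_F^2}\{1+o_P(1)\}=\frac d{N-d}\{1+o_P(1)\}.
$$

*Step 4: the case $d/N\to\gamma\ge1$.* Now (10) gives $1-o_P(1)\le\|F\|_F\le C$ and $\|F\|=o_P(s^{-1/4})$. By rotation invariance, take $F=\operatorname{diag}(f_i)$.

Since $|Fx|_2\le1$, inequality (12) implies $b\le2\sqrt s$ w.h.p. It follows that $2b(b-z^\top Fx)\le O_P(\sqrt s)$. On the other hand, $v_0^2+|Fx|_2^2=1$ gives

$$
2b(b-z^\top Fx)=b^2v_0^2+\sum_i\big\{(x_i-y_i)^2+b^2f_i^2x_i^2-2bf_iz_ix_i\big\}.
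$$

Minimizing each summand over $x_i$, with $b$ held fixed, bounds the sum below by

$$
\Xi(b)=\sum_i\frac{b^2f_i^2(y_i^2-z_i^2)-2bf_iy_iz_i}{1+b^2f_i^2}.
$$

We have $\Xi(0)=0$. For fixed $b$, the derivative $\Xi'(b)$ is a sum of independent centered terms with total variance at most $C\|F\|_F^2$. Integrating gives $\mathbb E\sup_{b\le2\sqrt s}|\Xi(b)|\le C\sqrt s$. Therefore $b^2v_0^2=O_P(\sqrt s)$.

Suppose $v_0\ge\varepsilon$. Then $b=O_P(s^{1/4})$, so $|Fx|_2=|Fy|_2+o_P(1)\ge1-o_P(1)$. This contradicts $|Fx|_2^2\le1-\varepsilon^2$.

By Step 2, the solution has $v_0=o_P(1)$. Finally,

$$
|\theta|_2\ge\frac{|Fx|_2}{v_0}=\frac{\sqrt{1-v_0^2}}{v_0}\to\infty
$$

in probability. ∎

### 7.3 Proofs of the Results in Sections 3 and 4

**Proof of Theorem 3.** Put $\mathbf G=\mathbf X_S\Sigma_{SS}^{-1/2}$ and $A=(M\Sigma)_{\cdot S}\Sigma_{SS}^{-1/2}$. Gaussian regression on $\mathbf G$ gives

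$$
M\mathbf X^\top=A\mathbf G^\top+Q^{1/2}\Gamma,\qquad Q=M\Sigma M^\top-AA^\top,
$$

where $\Gamma\in\mathbb R^{p\times N}$ is standard Gaussian and independent of $(\mathbf G,\boldsymbol\epsilon)$.

First consider the iteration that projects onto $S$ instead of thresholding. Stop it if $r_t>R$ or $\hat H=0$. Write $\delta_t$ for its error, $\theta_t=\Sigma_{SS}^{1/2}\delta_{t,S}$, $\varphi_t=\varphi(\theta_t)$ and $\hat H_t=\hat H(\theta_t)$.

The function $\mu$ is bounded below on $[0,R]$. By Lemma 4, uniformly in $t$ before stopping,

$$
\frac{\mathbf G^\top\varphi_t}{N\hat H_t}=-\theta_t+\xi_t,\qquad |\xi_t|_2=o_P(1),\qquad
\frac{|\varphi_t|_2^2}{N\hat H_t^2}=\mathcal V(r_t)+o_P(1).
$$

Hence

$$
\bar\beta^{(t+1)}-\beta^*=(I-M\Sigma)\delta_t+A\xi_t+\frac{Q^{1/2}\Gamma\varphi_t}{N\hat H_t}. \tag{13}
$$

By Condition 5, the first two terms are $o_P(1)$ in the sup norm, and their restrictions to $S$ are $o_P(1)$ in the Euclidean norm.

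The vectors $\varphi_t$ satisfy the hypothesis of Lemma 3. Take $L=\Sigma_{SS}^{1/2}(Q^{1/2})_{S\cdot}$ and $\tilde B=\Sigma_{SS}^{1/2}B\Sigma_{SS}^{-1/2}$. Then $\|\tilde B-I\|\to0$ and $LL^\top=\tilde B(K-I)\tilde B^\top$. Therefore

$$
\|L\|_F^2=\{\gamma+o(1)\}N,\qquad \|L\|^2\le CN/s.
$$

Lemma 3 with $x^2=2\log p$, together with (13), gives $r_{t+1}=\sqrt{\gamma\mathcal V(r_t)}+o_P(1)$, uniformly for $t<T$ before stopping.

Now apply Lemma 3 to each row of $Q^{1/2}$ and take a union bound. Since $Q_{ll}\le w_l^\top\Sigma w_l\le CN/s$, the last term of (13) has sup norm

$$
O_P\big(\sqrt{(T+\log p)/s}\big)=o_P(1).
$$

So w.h.p. $|\bar\beta^{(t+1)}-\beta^*|_\infty<\tau$ in all these rounds. Thresholding then coincides with projection onto $S$, and the two iterations agree by induction. ∎

**Proof of Corollary 2.** The map $\mathcal V$ is positive and continuous, so $r_t\to\rho_t$ by induction.

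By symmetry and unimodality, $\mathbb P(|\epsilon+x|\le a)$ and the noise density at $x$ are nonincreasing in $|x|$. Hence $\nu$ is nondecreasing and $\mu$ is nonincreasing. It follows that $\mathcal V$, and therefore $\rho_t$, is nondecreasing.

If $\gamma<\gamma_c$, some $r$ satisfies $\gamma\mathcal V(r)<r^2$. The sequence stays below this $r$ and below every root, so it converges to the smallest root. If $\gamma>\gamma_c$, then $\rho_1>0$ and $\rho_{t+1}^2\ge(\gamma/\gamma_c)\rho_t^2$.

The correlation formula follows from $\mathbb E\{\zeta f'(\epsilon+r\zeta)\}=r\mu(r)$. For least squares, $\mathcal V(r)=\sigma^2+r^2$. For median regression,

$$
\frac{r^2}{\mathcal V(r)}=\frac2\pi\Big(\mathbb Ee^{-\epsilon^2/(2r^2)}\Big)^2\uparrow\frac2\pi .
$$

For Huber regression, $f'(\epsilon+r\zeta)\to k_0\operatorname{sign}\zeta$ as $r\to\infty$, so the squared correlation tends to $2/\pi$. ∎

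**Proof of Proposition 2.** In both models the summands of the score are locally Lipschitz in $\beta$, with a square-integrable Lipschitz constant. For Huber regression, $\hat H\to\mu(0)$ in probability. The normalized mean score vanishes at $\beta^*$ and has derivative $-\Sigma$ there.

The standard linearization of $Z$-estimators (van der Vaart, 1998, Theorem 5.21 and its proof) shows that the error $\delta$ of the fixed point is $O_P(N^{-1/2})$, and that

$$
g(\beta^*+\delta)=g(\beta^*)-\Sigma\delta+o_P(N^{-1/2}).
$$

The identities in Lemma 1(a) need only the invertibility of $B$ once $\Sigma$ replaces $\hat\Sigma$. They give $\bar\beta_l-\beta_l^*=u_l^\top g(\beta^*)+o_P(N^{-1/2})$.

For Huber regression, $\sqrt Ng(\beta^*)$ has limiting covariance $\mathcal V(0)\Sigma$. For logistic regression its covariance is

$$
\mathbb E\big[\{2+2\cosh(X^\top\beta^*)\}XX^\top\big]=a\Sigma+b\Sigma\beta^*\beta^{*\top}\Sigma.
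$$

Since $q_l$ vanishes on $S$, we have $u_l^\top\Sigma\beta^*=\beta_l^*$. This gives the stated variance. The proof of (4) applies unchanged with $\Sigma$ in place of $\hat\Sigma$. ∎

### 7.4 Example Verification

**Proof of Proposition 3.** The blocks of $\Sigma$ are $I-\alpha(1+\alpha n)^{-1}\mathbf 1\mathbf 1^\top$. Hence $|\Sigma-I|_\infty\le1/n$ and $|\Sigma\beta^*-\beta^*|_\infty\le1/n$.

The master's sample covariances with $Y$ have uniform error $O_P(\sqrt{s\log p/n})=o_P(1)$. So screening selects $S$ w.h.p., and the initial estimator has $r_0=O_P(\sqrt{s/n})$ and $|\delta_0|_1=o_P(1)$.

(i) For large $C_\lambda$, w.h.p. $|\hat\Sigma_*-I|_\infty\le\lambda/2$. The vector $(1-\lambda)e_l/\hat\Sigma_{*,ll}$ then satisfies the optimality conditions of (3), strictly in every coordinate other than $l$. All minimizers share the value of $\hat\Sigma_*\omega$, so this minimizer is unique.

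Thus $\hat\Omega$ is diagonal, with $\kappa=O_P(\lambda)$. Since $s\lambda\to0$ and $|\hat\Omega g_0|_\infty=o_P(1)$, Lemma 1(b) applies. For a diagonal matrix, (2) is the least-squares equation on $S$.

(ii) For $M=\Omega$, we have $w_l^\top\Sigma w_l=1+\alpha$ and $K=\Sigma_{11}(1+\alpha)I$. Therefore $d/N\to\gamma$, and Conditions 4 and 5 hold.

For fixed $n$ and $N$, the optimality conditions of (3) imply that $\hat\Omega\to\Omega$ in probability as $n^*\to\infty$. If $n^*$ grows sufficiently fast, Conditions 4 and 5 therefore hold w.h.p. for $\hat\Omega$, conditionally on the master's data. Theorem 3 and Corollary 2, with $\mathcal V(r)=\sigma^2+r^2$, give the claim. ∎
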